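# Modular termination of superposition by erasing guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modularity theorem of Armando, Bonacina, Ranise and Schulz says that termination of superposition passes from variable-inactive theories with no shared function symbols to their union. We show that the printed statement is false, and prove a corrected one by a single induction. The correction is to assume termination of each component after all equations between the constants of the problem have been added to its input. The assumption must cover all fair derivations, including those that remove nothing and continue past the empty clause. Compound terms must be greater than constants, clauses are counted up to renaming and repetition, and two kinds of redundant steps are skipped. Counterexamples show that it is not enough to assume termination on the given inputs, or termination on all inputs under eager contraction.

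## 1. Introduction

A complete theorem prover decides satisfiability in a theory, if it terminates on the axioms together with any finite set of ground literals. Problems from verification usually involve several theories, so one wants termination to be inherited by unions. This is the purpose of the *modularity theorem* for the superposition calculus $\mathcal{SP}$ [Armando et al. 2009, Theorem 4.1]. We refer to that article as ABRS.

The argument in ABRS saturates each component, notes that inferences across components only replace constants by constants, and concludes that there are finitely many of them. However, each such replacement may enable new inferences *within* a component, and these are not accounted for. The gap cannot be closed for the statement as printed.

Our remedy is to give each component all equations between constants in advance. A clause derived in the union is then a clause derived in one component, extended by a *guard* that has no function symbols. Erasing guards turns inferences of the union into inferences of the components. This note contains:

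- A proof of the modularity theorem in which termination is assumed on the enlarged inputs and for all fair derivations, under the conventions of Section 2. The theories are arbitrary finite clausal presentations, and variable-inactivity is defined as in ABRS. No result of ABRS is used.
- Counterexamples showing that the theorem fails if termination is assumed only on the given inputs, or only for strategies that contract eagerly, or only for strategies that stop at the empty clause.

Thus we prove a corrected theorem, and not the printed one.

### 1.1 Previous work

The rewriting approach to satisfiability is due to Armando, Ranise and Rusinowitch [2003]. Variable-inactivity comes from ABRS, and so does our case distinction on whether the replaced term is a variable, a compound term or a constant.

Kirchner et al. [2006] and Lynch et al. [2011] obtain modular termination through the meta-saturation of Lynch and Morawska [2002], an auxiliary calculus that represents all ground inputs at once. Our enlarged input plays a similar role without a second calculus. Ringeissen and Senni [2011] treat theories that share counter arithmetic. Bonacina and Echenim [2008; 2010] extend the approach to ground clauses, and separate clauses built from constants from the rest of the problem.

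The closest idea is that of Echenim and Peltier [2014, Section 6]. They transfer termination of superposition to an abductive calculus whose clauses carry literals between constants as constraints. As we recall it, their argument also adds the unit literals between constants to the input, and we claim no novelty for this device. What we add is its use as a direct proof of modularity, together with the counterexamples.

## 2. Background

Equality $\simeq$ is the only predicate, and $\bowtie$ stands for $\simeq$ or $\not\simeq$. *Function symbols* have positive arity. A term is *compound* if it contains one, and a term, literal or clause is *function-free* otherwise. Clauses are multisets of literals, and a *presentation* is a finite set of clauses. A ground literal is *flat* if it has the form $c\bowtie d$ or $f(c_1,\dots,c_k)\simeq d$, where $c$, $d$ and the $c_i$ are constants.

We fix a simplification ordering $\succ$ that is total on ground terms. Literals $s\simeq t$ and $s\not\simeq t$ are compared as the multisets $\{s,t\}$ and $\{s,s,t,t\}$, and clauses as multisets of literals. By stability, a variable is incomparable with every other function-free term.

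The ordering is assumed to be **good**: every compound term, ground or not, is greater than every constant. ABRS define goodness theory by theory, but their argument relies on this property. It holds for any lexicographic path ordering with function symbols above constants.

The expansion rules of $\mathcal{SP}$ are as follows. Premises are renamed apart, and $\sigma$ is the most general unifier of $u$ and $u'$.

- *Superposition and Paramodulation.* From $C\vee l[u']\bowtie r$ and $D\vee u\simeq t$ infer $(C\vee D\vee l[t]\bowtie r)\sigma$. Here $u'$ is not a variable, $u\sigma\not\preceq t\sigma$ and $l[u']\sigma\not\preceq r\sigma$. After applying $\sigma$, neither displayed literal is $\preceq$ another literal of its premise.
- *Equational Factoring.* From $C\vee u\simeq t\vee u'\simeq t'$ infer $(C\vee t\not\simeq t'\vee u\simeq t')\sigma$. Here $u\sigma\not\preceq t\sigma$, and $(u\simeq t)\sigma$ is maximal in the instantiated premise.
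- *Reflection.* From $C\vee u'\not\simeq u$ infer $C\sigma$, if $(u'\simeq u)\sigma$ is below no literal of $C\sigma$.

Among the contraction rules, *Subsumption* and *Deletion* only remove clauses. *Simplification* uses a unit $u\simeq t$ to rewrite $C[u']$ to $C[t\sigma]$, where $\sigma$ is the matcher with $u'=u\sigma$, provided $u\sigma\succ t\sigma$ and $C[u']\succ(u\simeq t)\sigma$.

A clause is *redundant* if each of its ground instances follows from smaller ground instances of the available clauses. A derivation is *fair* if every expansion inference among persistent clauses is eventually performed, or uses or generates a redundant clause. Its *limit* is the set of persistent clauses. A fair derivation from an unsatisfiable set generates the empty clause $\Box$ [Nieuwenhuis and Rubio 2001].

We adopt three conventions, for the components and the union alike.

**(C1) Removal is optional.** A derivation may keep any clause, including one that it has simplified, and it need not stop at $\Box$.

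**(C2) Two kinds of redundant steps are skipped.** First, *trivial* clauses are never stored. These are the clauses that contain some $t\simeq t$, or both $x\simeq y$ and $x\not\simeq y$ for variables $x,y$. Second, Factoring is not applied if $u'$ is a variable $x$ and the premise contains some $x\not\simeq c$ with $c$ a constant. No ground instance of such a step meets the ordering conditions, because $u\succ t$ makes $u\not\simeq c$ greater than $u\simeq t$.

**(C3) Clauses are counted up to renaming and repetition.** Split a clause into *blocks*, the classes of literals connected by shared variables. Blocks are regarded as sets of literals up to renaming, and clauses with the same set of blocks are counted once.

We say that $\mathcal{SP}$ *terminates* on $N$ if every fair derivation from $N$ contains finitely many clauses. In that case, a strategy halts if it never stores a clause subsumed by an earlier one. Indeed, by Higman's lemma [1952], applied first to the multiplicities within a block and then to lists of blocks, every infinite sequence of such clauses has a member that subsumes a later one.

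**Definition 1 (ABRS).** A clause is *variable-inactive* if none of its maximal literals has the form $t\simeq x$ with $x\notin Var(t)$. A set of clauses is variable-inactive if all its members are.

Let $\Delta(N)$ be the closure of $N$ under expansion and Simplification, subject to (C2). Every derivation from $N$ stays within $\Delta(N)$. The derivation that performs every step and removes nothing is fair, and its limit is $\Delta(N)$. Hence:

> $(*)$ $\mathcal{SP}$ terminates on $N$, and all fair derivations from $N$ have variable-inactive limits, if and only if $\Delta(N)$ is finite and variable-inactive.

## 3. Combination of theories

Let $\mathcal T_1,\dots,\mathcal T_n$ be presentations with no shared function symbol, and let $S_i$ be a finite set of ground flat $\mathcal T_i$-literals. Constants may be shared. Put $\mathcal T=\bigcup_i\mathcal T_i$ and $S=\bigcup_i S_i$. Let $K$ be the set of constants in $\mathcal T\cup S$, with one added if there are none. Let $m$ be the least element of $K$, and put

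$$E=\{c\simeq d : c,d\in K,\ c\succ d\}.$$

**Theorem 3.1.** *Assume a good ordering and (C1)–(C3). Suppose that, for each $i$, $\mathcal{SP}$ terminates on $\mathcal T_i\cup S_i\cup E$, and all fair derivations from this set have variable-inactive limits. Then the same two properties hold for $\mathcal T\cup S$.*

By $(*)$, each $\Delta_i=\Delta(\mathcal T_i\cup S_i\cup E)$ is finite and variable-inactive. Let $w$ bound the number of variables in a block of a clause in $\bigcup_i\Delta_i$.

**Definition 2.** A *guard* is a function-free clause over $K$ such that:

1. each block has at most $w$ variables;
2. each non-ground positive literal has the form $x\simeq m$, and the clause also contains $x\not\simeq c$ for some constant $c$.

The typical guard is a disjunction of literals between constants. Variables are admitted only because Definition 1 allows clauses such as $a\simeq b\vee x\not\simeq c$.

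Guards are variable-inactive, since $x\simeq m$ is smaller than $x\not\simeq c$. A guard remains a guard if we add or remove ground function-free literals, replace an occurrence of a constant by a smaller one, or append a guard with disjoint variables. It also remains a guard under Reflection, which can eliminate $x\not\simeq c$ only by making $x$ a constant.

**Lemma 1.** *Every function-free clause in $\Delta_i$ is a guard.*

*Proof:* only condition 2 needs an argument. Use $E$ to simplify each literal $x\not\simeq c$ of the clause to $x\not\simeq m$. The result is in $\Delta_i$, so it is variable-inactive. Thus any literal $x\simeq s$ in it lies below a maximal literal $M$. Since $x$ is incomparable with all other function-free terms, $x$ is a side of $M$. By variable-inactivity and non-triviality $M$ is negative, say $x\not\simeq s'$, and then $s\preceq s'$. If $s'$ were a variable, we would have $s=s'$, and the clause would be trivial. Hence $s'=m$, and so $s=m$. $\Box$

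*Proof of Theorem 3.1:* we show by induction that every clause in $\Delta(\mathcal T\cup S)$ has the form

$$C\vee G,$$

where $G$ is a guard, $C$ and $G$ share no variable, and the *core* $C$ is either empty or a clause of some $\Delta_i$ that contains a function symbol.

This proves the theorem. There are finitely many cores, and finitely many function-free blocks over $K$ with at most $w$ variables. Moreover $C\vee G$ is variable-inactive, because both its parts are.

By Lemma 1, a function-free clause of $\Delta_i$ can be moved into the guard. So it suffices to obtain $C\in\Delta_i$, and this settles the input clauses.

Reflection acts either on the core, where it is an inference within $\Delta_i$, or on the guard, which remains a guard.

Every other rule uses an equation $u\simeq t$ that is maximal in its premise and satisfies $u\sigma\not\preceq t\sigma$. The term $u$ is not a variable: otherwise variable-inactivity would give $u\in Var(t)$, whence $u\sigma\preceq t\sigma$. Two cases remain.

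- *The term $u$ is compound.* Then $u$ lies in a core. So does $u'$, which is either compound with the same root symbol or, in Factoring, a variable; in the latter case (C2) keeps it out of the guard. If there are two premises, both cores contain the root symbol of $u$, so they belong to the same $\Delta_i$. The substitution $\sigma$ does not involve the guards.

  Now erase the guards. The conditions of the expansion rules survive the erasure of side literals. For Simplification of $C\vee G$, no literal of $G$ is $\succeq(u\simeq t)\sigma$. Hence $C\succeq(u\simeq t)\sigma$, and equality would make the conclusion trivial. In every case we are left with an inference within $\Delta_i$. The original conclusion is its conclusion with the guards appended.

- *The term $u$ is a constant.* By variable-inactivity $t$ is not a variable, and by goodness it is not compound. Hence $u\simeq t\in E$. Since this literal is maximal, its premise is function-free by goodness, and is therefore a guard.

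  In Factoring, (C2) gives $u'=u\neq m$, so only ground literals change. In the other rules, one occurrence of $u$ in the other premise $C\vee G$ is replaced by $t$, and the rest of the first premise, which is a guard, is appended. If the occurrence is in $G$, we again have a guard. If it is in $C$, the new core belongs to $\Delta_i$, because it results from simplifying $C$ by $u\simeq t\in E$. $\Box$

ABRS restrict inputs to *$\mathcal T_i$-reduced* sets, which omit certain disequations or certain function symbols. Adding $E$ preserves each of these restrictions. We therefore obtain modularity for whole theories:

**Corollary 1.** *Assume a good ordering and (C1)–(C3), and let the $\mathcal T_i$ share no function symbol. Suppose that $\mathcal{SP}$ terminates with variable-inactive limits on $\mathcal T_i\cup S_i$, for every $i$ and every finite $\mathcal T_i$-reduced set $S_i$ of ground flat literals. Then it does so on $\mathcal T\cup S_1\cup\dots\cup S_n$ for all such sets. Any fair strategy that stores no clause subsumed by an earlier one decides the satisfiability of these problems.*

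*Remark 1.* In a many-sorted signature, let $E$ consist of the well-sorted equations and choose one $m$ for each sort. The proof is unchanged, provided the ordering is defined and stable regardless of sorts.

*Remark 2.* Fix some unit axioms with compound left sides. Suppose that, in the components and in the union, each conclusion is simplified exhaustively by these axioms before it is stored. The theorem still holds. These steps act only on cores, they transfer to $\Delta_i$ by the first case of the proof, and the core of an irreducible clause is irreducible.

**Example 1.** The array axioms are

$$\mathrm{select}(\mathrm{store}(x,z,v),z)\simeq v,\qquad \mathrm{select}(\mathrm{store}(x,z,v),y)\simeq\mathrm{select}(x,y)\vee z\simeq y.$$

Their overlaps with each other are trivial. Apart from ground function-free literals, any other clause derivable from ground flat input is empty, a flat equation, or of the form

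$$\mathrm{select}(a,x)\simeq\mathrm{select}(a',x)\vee x\simeq i_1\vee\dots\vee x\simeq i_k.$$

Indeed, a store equation superposed on the axioms gives a select equation and a clause of the last form. Two clauses of the last form give another, and one of them with a select equation gives a select equation. Two flat equations with compound sides give an equation between constants, and replacing constants preserves all these forms. The closure is therefore finite and variable-inactive, so arrays satisfy the hypothesis of Theorem 3.1.

## 4. Limits of modularity

We use the Knuth–Bendix ordering with all weights $1$ and precedence $p>g>h>k>a>b>c>d$, where $d$ is the least constant. This ordering is good. It orients the following equations from left to right:

$$\begin{aligned}
A&:\ g(a,h(x))\simeq k(g(b,x)), &\qquad P_j&:\ p(k^j(g(b,x)))\simeq b\quad(j\ge0),\\
B&:\ g(b,h(x))\simeq k(g(b,x)), & Q&:\ p(k(y))\simeq a.
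\end{aligned}$$

Superposition of $B$ into $P_j$ gives $P_{j+1}$.

Any presentation made of these equations and ground literals is variable-inactive on all ground flat inputs. All its derived clauses are units or empty. The positive ones hold in a two-element structure in which all symbols take one fixed value, whereas $t\simeq x$ with $x\notin Var(t)$ fails there.

**Example 2 (the given inputs do not suffice).** Let $\mathcal T_1=\{A,P_0\}$, $S_1=\emptyset$, $\mathcal T_2=\emptyset$ and $S_2=\{a\simeq b\}$. Neither $\mathcal T_i\cup S_i$ admits a non-trivial inference. In the union, $a\simeq b$ turns $A$ into $B$, and $B$ generates every $P_j$. No contraction applies to $B$ or to any $P_j$. This refutes Theorem 4.1 of ABRS as printed.

One might instead assume termination on all inputs, but only for *eager* strategies, which contract exhaustively before each expansion step. This is not enough either.

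**Theorem 4.1.** *Let $\mathcal T_1=\{A,P_0,Q\}$ and $\mathcal T_2=\{a\simeq b\vee c\simeq d\}$. Both are variable-inactive, and every eager derivation from either of them and a finite set of ground flat literals contains finitely many clauses. Yet every fair derivation from $\mathcal T_1\cup\mathcal T_2$ contains infinitely many clauses, with fairness as defined in Section 2.*

*Proof:* from $\mathcal T_2$ only ground function-free clauses arise, so the claims about it are immediate.

Consider $\mathcal T_1$. At each expansion step of an eager derivation, the equations between constants form a convergent system. Thus $a$ and $b$ have been replaced in the axioms by their normal forms $a'$ and $b'$. The axioms overlap non-trivially only if $a'=b'$. The conclusion $p(k(g(b',x)))\simeq b'$ is then subsumed at once by the current form of $Q$.

Every other nonempty clause is ground and has one of the forms

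$$e\not\simeq e',\qquad h(e)\simeq e',\qquad s\simeq t,\qquad p(s)\simeq e.$$

Here $e,e'$ are constants, and $s,t$ are terms of at most four symbols built from $g$, $k$ and constants. Steps between ground clauses preserve these forms, because they do not increase weights. An overlap of a ground equation with $A$ gives $g(a',e')\simeq k(g(b',e))$. An overlap with $P_0$ or $Q$ gives $p(s)\simeq e$ or an equation between constants. Hence there are finitely many clauses.

Now consider the union. Ignoring copies of the literal $c\simeq d$, the derivable clauses have the *shapes* $a\simeq b$, $A$, $B$, $Q$ and $P_j$. No Simplification applies. In particular, $Q$ cannot simplify a clause of shape $P_j$, because $a\succ b$ violates the side condition.

We claim that a clause of shape $a\simeq b$, $A$, $B$ or $P_j$ is redundant only if the same shape is present with fewer copies of $c\simeq d$. This is clear for $a\simeq b$, the smallest shape. For the others, take the instance $x\mapsto d$ and the following interpretation on ground terms without $p$.

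- For $B$, identify $a$ with $b$, and let $p$ be constantly $b$.
- For $A$, do the same and also identify $c$ with $d$.
- For $P_j$, take normal forms under $a\to b$ and $B$. Let $p$ have value $c$ at $k^j(g(b,d))$ and value $b$ elsewhere.

In each case the chosen instance is false, while every ground instance of a derivable clause with a smaller first literal is true. For $P_j$, this is because any term with value $k^j(g(b,d))$ is at least as large as that term. The claim follows.

Once one of these shapes appears, its representative with the fewest copies of $c\simeq d$ persists and is never redundant. Fairness therefore forces the generation of the shape $B$, and then of every shape $P_j$. $\Box$

*Remark 3.* It is also not enough to assume termination of the strategies that stop at $\Box$. Take $\mathcal T_1=\{A,P_0,a\not\simeq b\}$ with any ground flat input. If the problem is unsatisfiable, a fair strategy reaches $\Box$. If it is satisfiable, soundness prevents $a$ and $b$ from being rewritten to the same constant, so the axioms never overlap, and the list of ground forms above applies. However, $\mathcal T_1\cup\{a\simeq b\vee c\simeq d\}$ is satisfiable, and a derivation from it without contraction generates every shape $P_j$.

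## 5. Discussion

Variable-inactivity ensures that one theory can affect another only by replacing constants. It does not ensure that the second theory tolerates the replacements. The set $E$ tests for this, and the proof of Theorem 3.1 then needs no reasoning about models, redundancy or the order of inferences.

Theorem 4.1 explains why the test must not depend on eager contraction. In the union, an equation between constants may hold only under a guard. It can then trigger expansion inferences without permitting the contractions that kept the component finite. Contraction by fixed axioms, as in Remark 2, is unaffected by guards and remains available. We have not re-examined the individual theories of ABRS, apart from arrays in Example 1.
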